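# The Multi-Period Renewal problem with time-varying costs and repeated replacements

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Multi-Period Renewal problem (MPR) of Cao, Jouglet and Nace, equipment is replaced under periodic budgets whose unused part is carried forward. Each item is replaced at most once, at a cost that does not depend on the date. The case of time-varying costs was left open. We remove both restrictions, keeping renewal optional, and study when near-optimal programmes can be computed.

Our main result is a $(1-\varepsilon)$-approximation for at most $k$ replacements per item. For fixed $k$ and $\varepsilon$, its running time is polynomial in the input size and in the largest ratio $\rho$ between two costs of the same item. Neither parameter can be dispensed with. For unrestricted $\rho$ the problem is APX-hard, already with $k=1$. For unrestricted $k$ it has no polynomial-time constant-factor approximation under the Exponential Time Hypothesis, already with unit costs.

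For unrestricted $k$ we give two further algorithms. The first is a quasi-polynomial approximation scheme for polynomially bounded budgets. The second attains the optimal profit while exceeding the cumulative budgets by a factor of at most $1+\varepsilon$. It is polynomial for fixed $\varepsilon$ when the total budget is within a polynomial factor of the first one.

**Keywords:** knapsack, multi-period, equipment replacement, approximation scheme, complexity

## 1. Introduction

A knapsack model of maintenance planning selects the pieces of equipment to be replaced within a given budget. When the budget arrives in instalments and unspent money can be kept, the dates must be selected too. The result is a chain of nested knapsack constraints, one for each period. Cao, Jouglet and Nace [1] derived this **Multi-Period Renewal problem** (MPR) from the management of water supply networks. They showed that it is strongly NP-hard and designed heuristics for it. They ended by proposing the version in which replacement costs vary over time.

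This paper treats that version, and also lets an item be replaced several times. We call the resulting problem **Generalized MPR** (GMPR). Let $k$ bound the number of payments made for one item, and let $\rho$ be the largest ratio between two positive costs of the same item. Let $B_1\le\dots\le B_m=B$ be the cumulative budgets. The number $m$ of periods is part of the input. Unless stated otherwise, any item may be left untouched.

Our main result (Theorem 3) is that, *for fixed $k$ and $\varepsilon$, GMPR can be approximated within $1-\varepsilon$ in time polynomial in the input size and $\rho$.* In particular, MPR with time-varying costs has a polynomial-time approximation scheme (PTAS) whenever the cost of each item varies by at most a polynomial factor. Even for constant costs, the best guarantees that we know of in the literature are a factor $1/2-\varepsilon$ and a quasi-polynomial scheme [2].

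The table places this theorem among our other results. ETH denotes the Exponential Time Hypothesis, and $\varepsilon$ is fixed.

| Case | Algorithm | Lower bound |
|---|---|---|
| Fixed $k$ | $1-\varepsilon$, polynomial in the input size and $\rho$ (Theorem 3) | APX-hard for $k=1$ and unrestricted $\rho$ (Proposition 1) |
| Any $k$, polynomial $B$ | $1-\varepsilon$, quasi-polynomial (Theorem 4) | No constant factor in polynomial time, under ETH (Theorem 1) |
| Any $k$, $B_1>0$, budgets relaxed by $1+\varepsilon$ | Optimal profit, polynomial in the input size and $B/B_1$ (Theorem 2) | No dependence $(B/B_1)^{o(1)}$, under ETH (Proposition 2) |

Section 2 gives the model and Section 3 relates it to earlier work. The lower bounds are proved in Section 4. Section 5 presents the algorithms, all of which are deterministic.

## 2. From single replacements to a general renewal model

In MPR, replacing item $i$ in period $t$ costs $w_i$ and earns $p_{i,t}$. Constant costs ignore inflation, technical progress and the extra expense of replacing worn equipment. A single replacement is adequate only for equipment that outlasts the horizon. We therefore describe the options for each item by a network, as is customary in replacement theory.

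An instance $I$ of GMPR has $n$ items, $m$ periods and the following data.

- Integers $0\le B_1\le\dots\le B_m=B$, where $B_t$ is the money received in periods $1,\dots,t$.
- For each item $i$, an acyclic digraph $G_i$ with a source and a sink.
- For each arc $e$, a period $t_e$, an integer cost $w_e\ge0$ and an integer profit $p_e$. Periods are non-decreasing along every path.

A *plan* for item $i$ is a source–sink path $P_i$ of $G_i$. An arc of positive cost is a *payment*. Write $s_i(t)$ for the total cost of the arcs of $P_i$ with period at most $t$. The problem is

$$
\begin{aligned}
\max\ &\sum_{i=1}^n\sum_{e\in P_i}p_e\\
&\sum_{i=1}^n s_i(t)\le B_t, && t=1,\dots,m, \qquad (1)\\
&P_i \text{ is a plan for } i, && i=1,\dots,n.
\end{aligned}
$$

Except in Theorem 2, we assume that **renewal is optional**: each $G_i$ has a source–sink arc of zero cost and zero profit, called the *empty plan*. To *drop* an item is to give it the empty plan. Dropping preserves feasibility, so every plan in an optimal solution has non-negative profit.

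The parameter $k\ge1$ is the largest number of payments in a plan. The parameter $\rho\ge 1$ is the largest ratio between the costs of two payments of the same $G_i$. Costs of different items are not compared. We write $|I|$ for the binary encoding length and OPT for the optimal profit, and we take $0<\varepsilon\le1/2$ throughout.

Suppose that $G_i$ consists of the empty plan and of $m$ parallel arcs, the $t$-th having period $t$, cost $w_{i,t}$ and profit $p_{i,t}$. This is the problem proposed in the conclusion of [1], and it has $k=1$. MPR is the subcase $w_{i,t}=w_i$, which has $\rho=1$.

## 3. Literature review and links with other knapsack problems

The *multi-period knapsack problem* of Faaland [3] has nested constraints like (1), but each item belongs to a single period. Its binary version has a fully polynomial scheme; see Gao, Birge and Gupta [4].

MPR has since been studied as the *generalized incremental knapsack problem*. Aouad and Segev [5] gave a PTAS for profits of product form. For arbitrary profits, Faenza, Segev and Zhang [2] gave a polynomial $(1/2-\varepsilon)$-approximation and a quasi-polynomial scheme. Their paper is the closest to ours. It concerns $k=\rho=1$. In Section 5.4 we borrow its strategy of separating the items into well-spaced cost classes and joining the classes by a dynamic program over the few items that cross between them.

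Without carry-over, the case $k=1$ is the *Generalized Assignment Problem* (GAP). Chekuri and Khanna [6] showed that GAP is APX-hard even when weights do not depend on the period. Theorem 3 therefore depends on carry-over in an essential way. Repeated replacement of many assets under capital rationing was formulated by Karabakal, Lohmann and Bean [7], who solved it by branch and bound.

Our algorithms reduce GMPR to a *resource-constrained path problem* with $d$ constraints, each of which may be slightly violated. Classical rounding solves such problems in time $(\text{size}/\varepsilon)^{O(d)}$ [8]. Recent related work includes schemes with resource augmentation for integer programs with few constraints [9], and Ashvinkumar's near-linear approximation for restricted shortest paths in digraphs [10]. Here $d$ is logarithmic and each constraint needs its own precision, so we need a bound that is single-exponential in $d$. Section 5.1 proves one from scratch. It combines the trimming of dynamic programs [11] with a logarithmic potential, a device familiar from resource sharing [12].

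Finally, giving up a little profit in order to create spare capacity is a standard idea for unsplittable flow on a path [13]. We use it in Sections 5.3 to 5.5.

## 4. Complexity

We examine three cases in turn:

- one replacement per item, with unrestricted variation of the costs;
- unit costs, with an unrestricted number of payments;
- relaxed budgets, with an unrestricted ratio $B/B_1$.

### 4.1. The case of unrestricted cost variation

**Proposition 1.** *MPR with time-varying costs is APX-hard.*

*Proof.* Take a GAP instance with integer weights $w_{i,t}$ and capacities $c_t$, and let $U=1+\max_t c_t$. Keep the profits, let item $i$ cost $w_{i,t}U^{t-1}$ in period $t$, and set $B_t=\sum_{s\le t}c_sU^{s-1}$.

Every feasible GAP assignment satisfies (1). Conversely, $B_t<(c_t+1)U^{t-1}$, so (1) forces the original weight assigned to period $t$ to be at most $c_t$. The two instances have the same feasible solutions and the same profits, and GAP is APX-hard [6]. □

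### 4.2. The case of an unrestricted number of payments

We use the following promise problem, for a constant $\eta>0$.

*Instance.* A set of $\kappa$ variables over an alphabet $\Sigma$, and $\mu$ constraints, each on two variables.

*Question.* Can all the constraints be satisfied, or does every assignment satisfy at most $(1-\eta)\mu$ of them?

Guruswami, Lin, Ren, Sun and Wu [14] proved that, under ETH, there is an $\eta>0$ for which this question cannot be decided in time $f(\kappa)$ times a polynomial, for any computable $f$.

**Theorem 1.** *Under ETH, GMPR with unrestricted $k$ has no polynomial-time $\alpha$-approximation for any constant $\alpha>0$. This holds even if every payment costs $1$ and $B_t=t$ for all $t$.*

*Proof.* We combine the consistency construction of [15] with an equality test made of opposite inequalities, as in [16]. The point is to keep the nested budgets small. Assume $\kappa\ge3$ and $|\Sigma|\ge2$, and fix an integer $r\ge1$ with $(1-\eta)^r<\alpha$.

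*Items.* Create an item for each $r$-tuple of pairs of variables, so that $n\le\kappa^{2r}$. Its non-empty plans correspond to those assignments of its variables that satisfy all the constraints on its $r$ pairs. Each has as profit the product, over the $r$ pairs, of the number of constraints on the pair.

We shall make a solution feasible exactly when its non-empty plans agree on their common variables. If all constraints are satisfiable, then $\mathrm{OPT}=\mu^r$. In the other case, the non-empty plans of a feasible solution extend to one global assignment, so $\mathrm{OPT}\le((1-\eta)\mu)^r<\alpha\mu^r$.

*Periods.* Let $\ell=2r\lceil\log_2|\Sigma|\rceil$. Number the pairs of items $z=0,1,\dots$, give each pair a block of $2\ell$ consecutive periods, and set $U_z=(4\ell+3)^z$.

Let $\{i,i'\}$ be pair $z$. The values that a plan of $i$ gives to the common variables form a string $x\in\{0,1\}^\ell$. A plan of $i'$ similarly gives $x'$. Put $y=(x,\bar x)$ and $y'=(\bar x',x')$, where the bar denotes the complement. Then $x\ne x'$ if and only if $y_s=y'_s=1$ for some $s$.

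In the first $s$ periods of block $z$, the plan of $i$ spends $(s+y_s)U_z$ in total, and that of $i'$ spends $(s+y'_s)U_z$. Both amounts are non-decreasing in $s$, so they define payments. No other item pays in this block. The cumulative budget in the $s$-th period of the block is $(2s+2)U_z-1$. These budgets increase over the whole horizon.

Earlier blocks consume at most $\sum_{z'<z}(4\ell+2)U_{z'}=U_z-1$. Hence the budget of that period is violated exactly when both plans are non-empty and $y_s=y'_s=1$. This is the required equivalence.

*Size.* We have $B\le(4\ell+3)^{n^2}$. Since $\ell=O(\log|\Sigma|)$, this is at most $f(\kappa)|\Sigma|$ for a computable $f$. Now split each payment into unit payments, and move period $t$ to position $B_t$ in a horizon of $B$ periods that each receive one unit of money. Feasibility is unchanged, and the size is a computable function of $\kappa$ times a polynomial. A polynomial $\alpha$-approximation would therefore contradict [14]. □

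### 4.3. The case of relaxed budgets

**Proposition 2.** *Under ETH, no algorithm running in time $|I|^{O(1)}(B/B_1)^{o(1)}$ always finds plans of profit at least OPT that spend at most $\frac32B_t$ by each period $t$.*

*Proof.* Take a graph with edges $1,\dots,m$ and no isolated vertex. Each vertex is an item with one non-empty plan. This plan has profit $1$ and pays $10^t$ in period $t$ for each incident edge $t$. Let $B_t=12\cdot10^{t-1}$.

An independent set spends less than $\frac{10}{9}10^t<B_t$ by period $t$. The two ends of edge $t$ spend at least $2\cdot10^t>\frac32B_t$. The algorithm would thus find a maximum independent set in time $2^{o(m)}$, contradicting ETH [17]. □

## 5. Approximation methods for GMPR

### 5.1. A dynamic program with additive error one

Let $D$ be an acyclic digraph with $\nu$ vertices, a source and a sink. Each arc has a profit of either sign and a *load* in $\mathbb Q_{\ge0}^d$. Both add up along paths. Let $c_1,\dots,c_d$ be positive integers, and call a source–sink path *admissible* if its load is at most $c_j$ in every coordinate $j$.

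For integer loads, the usual dynamic program has $\prod_j(c_j+1)$ states per vertex. We show that polynomially many more states suffice for arbitrary loads, if an excess of one unit is tolerated.

**Proposition 3.** *There is an algorithm with running time $|D|^{O(1)}\prod_j(c_j+1)^{O(1)}$ that returns either nothing or a source–sink path of load less than $c_j+1$ in every coordinate $j$. If an admissible path exists, it returns a path at least as profitable as every admissible path.*

Rounding the load at every arc would accumulate too much error. We therefore keep exact loads and compare paths through the product of their remaining spaces. This product penalizes any coordinate that is about to run out.

The case $d=0$ is a longest path problem, so let $d\ge1$. For $g>0$, let $h(g)$ be the largest number $2^z\le g$ with $z\in\mathbb Z$. Put $\theta_j=h(1/(16c_j))$. Let $\lfloor g\rfloor_j$ be $g$ rounded down to a multiple of $\theta_jh(g)$. This rounding is monotone, and

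$$h(g)\le\lfloor g\rfloor_j\le g<(1+\theta_j)\lfloor g\rfloor_j .$$

A *type* is a pair $(A,\gamma)$ of positive vectors such that $\prod_j\gamma_j\ge8^{-d}$ and, for every $j$,

$$\gamma_j=\lfloor\gamma_j\rfloor_j,\qquad \gamma_j\le A_j\le c_j+1,\qquad A_j\text{ is a multiple of }\theta_j^2h(\gamma_j).$$

A path from the source with load $L$ *fits* this type if every *gap* $g_j=A_j-L_j$ is positive and satisfies $\lfloor g_j\rfloor_j=\gamma_j$. Its *volume* is then $\prod_jg_j$, and its *rank* is $\lfloor\log_{1+1/\nu}\prod_jg_j\rfloor$. A path may fit several types.

**Algorithm 1: Trimming by volume**

1. Process the vertices in topological order.
2. At the source, the only candidate is the empty path. At another vertex $v$, the candidates are the stored paths extended by one arc into $v$.
3. For each type and each rank, store at $v$ a most profitable candidate that fits this type with this rank, if there is one.
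4. Return a most profitable path stored at the sink, if there is one.

*Proof of Proposition 3.* Every stored path has $L_j<A_j\le c_j+1$. It remains to bound the time and the profit.

*Running time.* For a type, write $h_j=h(\gamma_j)=2^{-z_j}h(c_j+1)$ with integers $z_j\ge0$. Since $\prod_jh_j\ge16^{-d}$, we have $\sum_jz_j\le4d+\sum_j\log_2(c_j+1)$. This leaves at most $32^d\prod_j(c_j+1)$ vectors $z$.

Given $z$, there are $1/\theta_j\le32c_j$ choices for $\gamma_j$ and at most $(c_j+1)/(\theta_j^2h_j)$ for $A_j$. So there are at most

$$512^d\prod_j(c_j+1)^2\theta_j^{-3}=\prod_j(c_j+1)^{O(1)}$$

types, and they can be enumerated in this way. Volumes lie between $8^{-d}$ and $\prod_j(c_j+1)$, so there are $O(\nu\sum_j\log(c_j+1))$ ranks. The time bound follows.

*Profit.* Fix an admissible path, and let $E$ be the load of its first $q$ arcs. We show by induction on $q$ that, at the end of these arcs, there is a stored path that is at least as profitable as they are. It comes with a type $(A,\gamma)$ that it fits, with gaps $g_j$, and a vector $u\ge0$ such that

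$$u_j\le\theta_j\gamma_j\quad\text{for all } j, \tag{2}$$

$$A_j\le\tfrac12+(1+7\theta_j)(E_j-u_j)\quad\text{for all } j, \tag{3}$$

$$\prod_j g_j\exp(u_j/\gamma_j)\ \ge\ 2^{-d}(1+1/\nu)^{-q}. \tag{4}$$

Here $u_j$ is the load that the admissible path has gathered since $A_j$ was last raised. It appears only in the analysis. For $q=0$, take $A_j=\gamma_j=1/2$ and $u=0$.

Append the next arc of the admissible path to the stored path. We treat each coordinate separately and omit $j$. Let $a$ be the load of the arc and let $h=h(g)$. We choose $A'$ and $u'$, and put $g'=A'-L-a$ and $\gamma'=\lfloor g'\rfloor_j$. We shall check that $g'>0$, that $A'$ is a multiple of $\theta^2h(\gamma')$, that (2) and (3) are preserved, and that

$$g'\exp(u'/\gamma')\ \ge\ g\exp(u/\gamma). \tag{5}$$

*Case 1: $a<g$ and $u+a\le\theta\lfloor g-a\rfloor_j$.* Set $A'=A$ and $u'=u+a$. Then $g'=g-a>0$, and (2) and (3) hold. The divisibility condition holds because $\gamma'\le\gamma$. Finally, $\ln(g/g')\le a/g'\le a/\gamma'$ and $u/\gamma\le u/\gamma'$, which gives (5).

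*Case 2: otherwise.* We first note that

$$u+a\ge\theta h/2. \tag{6}$$

This is clear if $a\ge g/2$. If $a<g/2$, then $\lfloor g-a\rfloor_j\ge h/2$, and (6) holds because Case 1 does not apply.

Set $u'=0$, so that (2) holds. Let $A'$ be the least multiple of $2\theta^2h$ that is at least $A+a+(1+3\theta)u$. Since $u\le\theta g$ and $\theta\le1/16$,

$$g+(1+3\theta)u\le g'<2g.$$

Thus $h(\gamma')\le2h$, which gives divisibility. By (6),

$$A'-A\le(1+3\theta)(u+a)+2\theta^2h\le(1+7\theta)(u+a).$$

As $E-u$ increases by $u+a$, inequality (3) is preserved. Lastly, $\exp(x)\le1+(1+\theta)x$ for $0\le x\le\theta$, and $g\le(1+\theta)\gamma$. Hence

$$g\exp(u/\gamma)\le g+(1+\theta)^2u\le g',$$

which is (5).

We now check that $(A',\gamma')$ is a type. By (3) and admissibility, $A'_j\le\frac12+c_j+\frac7{16}<c_j+1$. By (2), (4), (5) and $q<\nu$,

$$\prod_j\gamma'_j\ \ge\ 2^{-d}\exp\Big(-1-2\sum_j\theta_j\Big)\ \ge\ 2^{-d}\exp(-1-d/8)\ \ge\ 8^{-d}.$$

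The extended path is therefore a candidate that fits a type. The algorithm stores a path with the same type and rank and no smaller profit. Passing to that path leaves $A'$, $\gamma'$ and $u'$ unchanged, and divides the volume by at most $1+1/\nu$. So (2)–(4) hold for $q+1$. At the sink, the induction gives the claimed profit. □

### 5.2. Optimal profit with slightly relaxed budgets

The next result does not need empty plans. Since profits may be negative, it also covers cost minimization with compulsory replacements.

**Theorem 2.** *Given a feasible GMPR instance with $B_1>0$, one can find plans of total profit at least OPT that spend at most $(1+\varepsilon)B_t$ by each period $t$, in time*

$$|I|^{O(1)}\,(2B/B_1)^{O(\varepsilon^{-1}\log(1/\varepsilon))}.$$

*Proof.* Let $c=\lceil3/\varepsilon\rceil$. Group the periods by the value of $\lfloor\log_{1+1/c}(B_t/B_1)\rfloor$. There are $d=O(c\log(2B/B_1))$ groups. Let $\tau_j$ be the last period of group $j$.

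Join $G_1,\dots,G_n$ in series. In coordinate $j$, give arc $e$ the load $cw_e/B_{\tau_j}$ if $t_e\le\tau_j$, and zero otherwise. With all capacities equal to $c$, an optimal solution is admissible. Proposition 3 gives plans of profit at least OPT. By any period $t$ of group $j$, they spend at most

$$(1+1/c)B_{\tau_j}\le(1+1/c)^2B_t\le(1+\varepsilon)B_t .$$

The running time is $|I|^{O(1)}(c+1)^{O(d)}$. □

If every period receives the same amount, then $B/B_1=m$, so the time is polynomial for fixed $\varepsilon$ whatever the costs. If some initial budgets are zero, we delete the payments of those periods and use the smallest positive budget in place of $B_1$.

### 5.3. Exact budgets: a pseudo-polynomial scheme

Theorem 2 cannot simply be applied to the budgets $B_t/(1+\varepsilon)$. One indispensable payment may use nearly all the money, with many valuable small payments competing for the remainder. We shall instead adapt the precision to the money freed by dropping a few items.

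**Proposition 4.** *Let $\lambda=k/\varepsilon$. If renewal is optional, a feasible solution of profit at least $(1-\varepsilon)\mathrm{OPT}$ can be found in time $|I|^{O(1)}(B+2)^{O(\lambda\log\lambda)}$.*

*Proof.* Let $J=\lfloor\log_2(B+1)\rfloor$.

*Layouts.* A *layout* is a sequence of containers $1,\dots,d$. It consists of $n_0$ containers of level $0$, then $n_1$ of level $1$, and so on up to level $J$. Container $r$ has a positive integer capacity $c_r$. If its level is $j$, its *unit* is $v_r=2^j/(8n_j)$. Put

$$x_r=\sum_{s\le r}(c_s+1)v_s .$$

Container $r$ *accepts* a payment $e$ if $x_r<B_{t_e}+1$.

Suppose that the payments of some plans are placed in containers that accept them, and that container $r$ receives a cost of at most $(c_r+1)v_r$. The payments of periods up to $t$ then lie in containers with $x_r<B_t+1$. Their total cost is an integer less than $B_t+1$, so the plans are feasible.

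Given a layout, join $G_1,\dots,G_n$ in series. Replace each payment $e$ by parallel copies, one for each container $r$ that accepts it. The copy has load $w_e/v_r$ in coordinate $r$ and zero elsewhere. Any path returned by Proposition 3 now gives a feasible solution.

The algorithm does this for every layout with

$$\sum_r\log_2(c_r+1)\le C(J+1)\lambda\log\lambda, \tag{7}$$

where $C$ is a sufficiently large absolute constant, and returns the best solution. Such a layout can be encoded in $O((J+1)\lambda\log\lambda)$ bits, by writing the $n_j$ in unary and the $c_r$ in self-delimiting binary. The time bound follows.

It remains to show that some layout satisfying (7) has an admissible path of profit at least $(1-\varepsilon)\mathrm{OPT}$.

*Creating slack.* List the payments $e_1,e_2,\dots$ of an optimal solution by non-decreasing period. Drop each item independently with probability $\delta=\varepsilon/3$. Let $\sigma_\ell$ be one plus the cost of the dropped payments among $e_1,\dots,e_\ell$. This sequence is non-decreasing and lies in $[1,B+1]$. Moreover,

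$$\text{cost of the kept payments among }e_1,\dots,e_\ell\ \le\ B_{t_{e_\ell}}+1-\sigma_\ell. \tag{8}$$

For $0\le j\le J$, define

$$Z_j=\sum_{\ell:\ \sigma_\ell<2^{j+1}}\min\{1,\,w_{e_\ell}/2^j\}.$$

Fix $j$ and $z>0$. Consider the shortest prefix of the list whose truncated costs $\min\{1,w_e/2^j\}$ sum to at least $z$. If there is none, then $Z_j<z$. The prefix does not depend on the random choices.

Let $y_i\in[0,k]$ be the contribution of item $i$ to this sum, and let $Y$ be the sum of the $y_i$ over the dropped items. If $Z_j\ge z$, then $\sigma_\ell<2^{j+1}$ throughout the prefix, so $Y<2$. Apply Markov's inequality to $\exp(-Y/k)$, and use $1-\exp(-x)\ge x/2$ on $[0,1]$:

$$\Pr[Z_j\ge z]\le \exp(2/k)\prod_i\Big(1-\frac{\delta y_i}{2k}\Big)\le\exp\Big(2-\frac{z}{6\lambda}\Big).$$

Integrating this tail gives $\mathbb E[(1+Z_j)\log(2+Z_j)]=O(\lambda\log\lambda)$. The expected dropped profit is $\delta\,\mathrm{OPT}$. Apply Markov's inequality twice, each time with failure probability at most $1/3$. There is an outcome in which the dropped profit is at most $\varepsilon\,\mathrm{OPT}$ and

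$$\sum_{j=0}^J(1+Z_j)\log(2+Z_j)=O\big((J+1)\lambda\log\lambda\big). \tag{9}$$

Fix such an outcome.

*Building the layout.* A kept payment $e_\ell$ has level $j$ if $2^j\le\sigma_\ell<2^{j+1}$. Cut the kept payments of level $j$ into consecutive groups. A group starts with a *leader*, and takes the following payments of that level as long as their total cost, leader excluded, is at most $2^j/4$.

Let $n_j$ be the number of groups of level $j$. Give each group its own container of that level, with capacity $c_r=\lceil\text{cost of the group}/v_r\rceil$.

Let group $r$ have level $j$ and leader $e_\ell$. The number $x_r$ exceeds the cost of groups $1,\dots,r$ by at most

$$\sum_{s\le r}2v_s\le\sum_{j'\le j}2^{j'}/4<2^j/2 .$$

By (8),

$$x_r<B_{t_{e_\ell}}+1-\sigma_\ell+2^j/4+2^j/2<B_{t_{e_\ell}}+1 .$$

So container $r$ accepts its leader, and hence its whole group. The kept plans, with empty plans for the dropped items, thus form an admissible path.

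*Size of the layout.* Take a group that is not the last of level $j$. Its non-leading payments, together with the next leader, cost more than $2^j/4$. They therefore contribute more than $1/4$ to $Z_j$. These sets are disjoint for different groups, so $n_j\le1+4Z_j$.

If group $r$ has level $j$ and its leader costs $w$, then

$$c_r+1\le8n_j\big(w/2^j+\tfrac14\big)+2\le12\,n_j\max\{1,w/2^j\}.$$

Since $w<2^{J+1}$, at least $\log_2\max\{1,w/2^j\}$ indices $j'\in\{j,\dots,J\}$ satisfy $2^{j'}\le w$. For each of them the leader contributes $1$ to $Z_{j'}$. Consequently

$$\sum_r\log_2(c_r+1)\le\sum_{j:\,n_j>0}n_j\log_2(12n_j)+\sum_jZ_j .$$

Together with $n_j\le1+4Z_j$ and (9), this proves (7). □

### 5.4. Exact budgets: the main scheme

We now remove the dependence on the magnitude of the budgets.

**Theorem 3.** *If renewal is optional, a feasible GMPR solution of profit at least $(1-\varepsilon)\mathrm{OPT}$ can be found in time*

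$$(|I|\rho)^{O(k\varepsilon^{-2}\log(k/\varepsilon))}.$$

*Proof.* Items whose networks have no payment are optimized separately. For each other item and each sequence of at most $k$ payments, list a most profitable plan with exactly these payments, if one exists. This gives $|I|^{O(k)}$ plans, and some optimal solution uses only listed plans. Fix one. Let $K=\lceil3/\varepsilon\rceil$ and $\Gamma=\lceil4nk\rho\rceil$.

*Cost classes.* The *scale* of an item is $\lfloor\log_\Gamma\omega\rfloor$, where $\omega$ is its smallest positive cost. Choose a residue modulo $K$ and discard all items whose scale has this residue. The algorithm tries every residue, and for one of them the loss is at most $\mathrm{OPT}/K$.

The remaining scales form runs of at most $K-1$ consecutive integers. The items of one run form a *class*. Let $N_1,\dots,N_Q$ be the non-empty classes in increasing order, and put $N_{\ge q}=N_q\cup\dots\cup N_Q$. Let $W_q=\Gamma^{s}$, where $s$ is the smallest scale in $N_q$. Then:

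- every payment of $N_q$ costs between $W_q$ and $\Gamma^KW_q$;
- whatever their plans, the classes before $N_q$ spend at most $W_q/4$ in total.

For the second point, their items have scale at most $s-2$. Each of their at most $nk$ payments therefore costs less than $\rho W_q/\Gamma\le W_q/(4nk)$.

*Few early items.* Order the remaining items by the period of their first payment in the fixed solution. Break ties arbitrarily, and put items that make no payment last.

We colour the items with $K$ colours, using a standard argument for colouring points with respect to quadrants. Insert the items one at a time, by decreasing class, and maintain the set $F$ of the $K$ earliest items inserted so far. An item that enters $F$ takes the colour of the item it displaces, or an unused colour if it displaces none. Other items take any colour. The colours in $F$ are always distinct. Hence, whenever $|N_{\ge q}|\ge K$, the $K$ earliest items of $N_{\ge q}$ have all $K$ colours.

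Drop the least profitable colour. This loses at most a fraction $1/K$ of the remaining profit. Let $t_q$ be the first period in which a dropped item of $N_{\ge q}$ made a payment, or $m+1$ if there is none. Then $t_1\le\dots\le t_Q\le t_{Q+1}:=m+1$.

Let $E_q$ consist of the kept items of $N_{\ge q}$ that make a payment before $t_q$, together with their plans. Put $E_{Q+1}=\emptyset$. The items of $E_q$ precede every dropped item of $N_{\ge q}$, so $|E_q|\le K$.

*The dynamic program.* A *state* of index $q\le Q$ is a pair $(t,E)$. Here $1\le t\le m+1$, and $E$ consists of at most $K$ items of $N_{\ge q}$, each with a listed plan that makes a payment before $t$. The only state of index $Q+1$ is $(m+1,\emptyset)$. A state of index $1$ is *initial* if its plans respect the budgets of the periods before $t$.

There is a transition from $(t,E)$, of index $q$, to $(t',E')$, of index $q+1$, when the following conditions hold.

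1. $t\le t'$.
2. The members of $E$ outside $N_q$ are exactly the members of $E'$ that make a payment before $t$, and their plans are the same.
3. For $t\le\tau<t'$, the residual budget $R(\tau)=B_\tau-W_q/4-\sum_{i\in E\cup E'}s_i(\tau)$ is non-negative.

Each transition has a subproblem on the items of $N_q\setminus E$. Put $v=W_q/(4nk)$ and replace each cost $w$ by $\lceil w/v\rceil$. The cumulative spending must be zero for $\tau<t$ and at most $\lfloor R(\tau)/v\rfloor$ for $t\le\tau<t'$. It is unrestricted for $\tau\ge t'$.

No choice of plans spends more than $B'=4n^2k^2\Gamma^K$ in these units, so we cap every bound at $B'$. As cumulative spending is non-decreasing, we may also replace each bound by the minimum of itself and all later bounds. The subproblem is then a GMPR instance with total budget at most $B'$. Solve it by Proposition 4 with accuracy $1/K$.

The *value* of the transition is the profit so obtained, plus that of the plans of $E\cap N_q$. The algorithm finds a path of maximum value from an initial state to $(m+1,\emptyset)$.

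*Feasibility.* Consider any such path, with states $(\hat t_q,\hat E_q)$. Each item receives its plan in the transition of its own class. By condition 2, this plan agrees with every state in which the item appears. The total profit equals the value of the path.

We claim that an item of $N_{\ge q}$ that pays before $\hat t_q$ belongs to $\hat E_q$. Let its class be $q'\ge q$. It pays before $\hat t_{q'}$, which the subproblem forbids, so it lies in $\hat E_{q'}$. Condition 2 then places it successively in $\hat E_{q'-1},\dots,\hat E_q$.

The budgets before $\hat t_1$ are therefore respected, because the first state is initial. Now let $\hat t_q\le\tau<\hat t_{q+1}$. By period $\tau$:

- the classes before $N_q$ have spent at most $W_q/4$;
- the items of $N_q\setminus\hat E_q$ have spent at most $R(\tau)$;
- every other item that has paid lies in $\hat E_q\cup\hat E_{q+1}$, by the claim.

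The total is at most $B_\tau$.

*Profit.* The states $(t_q,E_q)$ defined from the fixed solution satisfy conditions 1 and 2, and the first is initial. For $t_q\le\tau<t_{q+1}$, a dropped item had spent at least $W_q$ by period $\tau$. So the kept items of $N_q\setminus E_q$ spend at most $R(\tau)-3W_q/4$ by then. In particular, condition 3 holds.

These items pay nothing before $t_q$, and rounding adds at most $nkv=W_q/4$ to their spending. Their plans, with empty plans for the dropped items, are thus feasible for the subproblem. The path has value at least $(1-1/K)^3\,\mathrm{OPT}\ge(1-\varepsilon)\mathrm{OPT}$.

*Running time.* There are $|I|^{O(kK)}$ transitions. Each takes time $|I|^{O(1)}(B'+2)^{O(kK\log(kK))}$, and $B'=(|I|\rho)^{O(K)}$. □

**Corollary 1.** *MPR with time-varying costs has a PTAS on every family of instances in which the positive costs of each item differ by at most a polynomial factor. In particular, MPR has a PTAS for arbitrary weights, profits and numbers of periods.*

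A fully polynomial scheme is impossible unless P = NP, because MPR is NP-hard with polynomially bounded integer data [1].

### 5.5. Exact budgets and an unrestricted number of payments

Theorem 1 excludes a polynomial scheme in this case, under ETH. Quasi-polynomial time is sufficient when $B$ is polynomially bounded.

**Theorem 4.** *If renewal is optional, then for any $k$ a feasible solution of profit at least $(1-\varepsilon)\mathrm{OPT}$ can be found in time $|I|^{O(\varepsilon^{-2}\log(m+1)\log(B+2))}$.*

*Proof.* Let $\delta=\varepsilon/3$ and $K=\lceil16\ln(3m)/\delta\rceil$. Fix an optimal solution. For each $j\ge0$ with $2^j\le B$, call *heavy* the first $K$ items whose cumulative spending reaches $2^j$, or all of them if there are fewer. Ties are broken arbitrarily. The other items are *light*. Let $\Lambda(t)$ be the cumulative spending of the light items.

Drop each item independently with probability $\delta$. Consider a period $t$ with $\Lambda(t)>0$, and let the largest $s_i(t)$ of a light item lie in $[2^j,2^{j+1})$. Then $K$ heavy items have each spent at least $2^j$ by period $t$. Give these items weight $1/2$, and give each light item weight $s_i(t)/2^{j+1}$.

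The weights lie in $[0,1]$ and sum to at least $K/2$. By the Chernoff bound, at least a fraction $\delta/2$ of the weight is dropped, except with probability at most $\exp(-\delta K/16)\le1/(3m)$. In that case the dropped items had spent at least $\delta\Lambda(t)/2$ by period $t$. By the union bound and Markov's inequality, there is an outcome in which this holds for every $t$ and the dropped profit is at most $\varepsilon\,\mathrm{OPT}$.

Let $\Lambda'(t)$ be the cumulative spending of the kept light items, and put $\beta=1+\delta/5$. Set $\Phi(t)=0$ if $\Lambda'(t)=0$. Otherwise, let $\Phi(t)$ be the integer part of the least power of $\beta$ that is at least $\Lambda'(t)$. Then

$$\Lambda'(t)\le\Phi(t)\qquad\text{and}\qquad\beta\Phi(t)\le\beta^2\Lambda'(t)\le\Lambda'(t)+\delta\Lambda(t)/2 .$$

So the kept heavy items spend at most $B_t-\beta\Phi(t)$ by period $t$.

The algorithm enumerates the heavy set, which has $O(K\log(B+2))$ items. It also enumerates the non-decreasing function $\Phi$, whose values come from a known set of size $O(\varepsilon^{-1}\log(B+2))$. For each choice it solves two problems.

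- It applies Theorem 2, with the remark that follows it, to the light items. The budgets are $\Phi(t)$ and the relaxation factor is $\beta$.
- It optimizes the heavy items exactly under the bounds $B_t-\beta\Phi(t)$, rejecting the choice if one of these is negative. The dynamic program records the current period, the current vertex of each heavy item and the amount spent. A step either advances one item along an arc of the current period, or checks the bound and moves to the next period.

The union of the two solutions is always feasible. For the correct choice, its profit is at least that of the kept items. The numbers of choices and of states are within the stated bound. □

## 6. Conclusion

With carry-over and optional renewal, near-optimal programmes can be computed in polynomial time under two conditions: each item needs a bounded number of payments, and its cost varies by at most a polynomial factor. This gives an approximation scheme for the time-varying version proposed in [1] whenever the second condition holds. Removing the second condition makes the problem APX-hard. Removing the first rules out every constant factor under ETH.

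The exponents in our running times are large, so the algorithms establish approximability rather than compete with the heuristics of [1]. We leave open the best polynomial-time ratio for one replacement with completely unrestricted costs, and in particular whether it equals that of GAP.
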